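# Optimal Selection of Local Bandwidth Matrices at Elliptic, Saddle and Parabolic Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local bandwidth matrices with two or three parameters are selected for the bivariate Gasser-Müller estimator with a nonnegative, rotation invariant kernel. The target is the minimizer of the exact mean squared error at an interior point, among all matrices whose size does not exceed a cap. The Hessian need not be definite.

For four times continuously differentiable functions and a fixed, sufficiently small cap, one selector has relative error of order $n^{-1/5}$ at elliptic points and $n^{-2/5}$ at saddle points. At parabolic points with a nonzero fourth derivative in the flat direction, the order is $n^{-2/55}$ or $n^{-2/5}$, depending on a sign. For Gaussian errors all these rates are locally minimax. With a suitably shrinking cap, the resulting image estimator attains the Terrell-Scott constant for the integrated risk on interior sets, for every function of Hölder smoothness greater than two.

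**Key words:** bivariate kernel regression, local bandwidth matrix, double smoothing, indefinite Hessian, minimax rate

## 1 Introduction

This article deals with the local choice of an elliptical smoothing window for a noisy image. Friederichs (2002) treated the problem by an iterative plug-in method, extending work of Brockmann et al. (1993) and Herrmann et al. (1995). The local part of her main result, Theorem 4.1, gives the relative error $O(n^{-1/6})+O_P(n^{-1/4})$ for two bandwidths. It requires $r\in C^4$ and $r^{(2,0)}r^{(0,2)}>0$. The sign condition typically fails on an open part of an image, and there the plug-in formulas break down.

Terrell and Scott (1992) distinguished definite, indefinite and semidefinite Hessians. They found that only the definite region contributes to the leading term of the ideal integrated risk. Bandwidths which remove the bias exactly were studied by Hazelton (1998) and by Sain and Scott (2002). Arai and Ichimura (2018) dealt with a similar cancellation between two scalar bandwidths by modifying the criterion. Panknin et al. (2021) studied ideal bandwidth matrices in the indefinite case and described the estimation of non-isotropic locally optimal bandwidths as open.

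For one scalar bandwidth, relative rates of local selectors were obtained by Fan et al. (1996) and Hazelton (1999). The elliptic rate below is the bivariate counterpart of that theory. No rates for estimating the exact optimal matrix at saddle or parabolic points seem to have been published.

Here the optimal rate is determined for all three kinds of points. Let $r$ have known smoothness $s\in(2,8]$, put $g=n^{-1/(2s+2)}$, and let $b_-\le b_+$ be the semi-axes of the optimal ellipse under a small cap. Under the nondegeneracy conditions of Definition 2.1, the relative error

$$g^{s-2}\,\frac{\min(g,b_+)^2}{b_-^2}$$

is attained, and for Gaussian errors it cannot be improved. For $s=4$ and under the sign condition of Friederichs, this replaces $n^{-1/6}$ by $n^{-1/5}$. The class of kernels is narrower than hers, and global bandwidths are not considered.

The selector uses double smoothing, an idea due to Müller (1985), Staniswalis (1989) and Härdle et al. (1992). The new part is the analysis of the exact minimizer. It has to remain valid when the squared bias is far more sensitive to the bandwidths than the variance is.

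Section 2 contains this analysis and Section 3 the algorithm. Upper bounds, lower bounds and the risk of the final estimator follow in Section 4.

## 2 Theory of the Exact Mean Squared Error

### 2.1 Definitions and Assumptions

The observations are

$$Z_k=r(x_k)+\epsilon_k,\qquad k=1,\dots,n.$$

The fixed design points satisfy $x_k\in A_k$, where the cells $A_k$ partition a compact set $A\subset\mathbb R^2$ and

$$\max_k\operatorname{diam}A_k=O(n^{-1/2}),\qquad \max_k\big|\,n|A_k|f(x_k)-1\big|\to0 .$$

The errors are independent and centred, with variances $\sigma^2(x_k)$. Their moments of each order are uniformly bounded. The functions $f$ and $\sigma^2$ are positive and Lipschitz continuous.

Estimation takes place on a compact set $G$, which has a compact neighbourhood $G'$ in the interior of $A$. The function $r$ is taken to be defined on $\mathbb R^2$, and $\|\cdot\|_{C^s}$ is the Hölder norm (the usual $C^s$ norm for integer $s$). Throughout,

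$$2<s\le8,\qquad \theta=\min\{1,(s-2)/2\},\qquad g=n^{-1/(2s+2)} .$$

The kernel is a probability density $K(z)=K_0(|z|^2)$ with $K_0\in C^2[0,1]$ and $K_0=0$ on $[1,\infty)$. The Epanechnikov and biweight kernels are examples. Put $\mu=\int z_1^2K$ and $M=\int K^2$. For a bandwidth matrix $B$ write $\Sigma=B^2$ and

$$K_\Sigma(y)=\frac{K(B^{-1}y)}{\det B},\qquad w_k(\Sigma)=\int_{A_k}K_\Sigma(y-x)\,dy,\qquad \hat r(x;B)=\sum_kw_k(\Sigma)Z_k .$$

The matrix $B$ is positive definite and either diagonal (two parameters) or symmetric (three parameters). Both versions are treated together. $B$ and $\Sigma$ are called *admissible* if the eigenvalues of $B$ satisfy

$$b_1,b_2\ge\frac1{2\sqrt n},\qquad b_1^2+b_2^2\le\delta^2 .$$

The cap $\delta\in[n^{-1/12},\delta_0]$ may depend on $n$. Some cap is needed even for the classical theory. For example, if $r(y)=|y|^2-t|y|^4$ with large $t$, the bias at $0$ vanishes for a disc whose radius does not shrink.

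An admissible minimizer of $\mathbb E(\hat r(x;B)-r(x))^2$ is denoted by $B_{MSE}$. The relative error is measured in operator norm by

$$d(\tilde B,B)=\|B^{-1}\tilde B^2B^{-1}-I\| .$$

Thus $d\le\varepsilon$ means $(1-\varepsilon)B^2\preceq\tilde B^2\preceq(1+\varepsilon)B^2$. For diagonal matrices, $d=\max_i|\tilde b_i^2/b_i^2-1|$.

For the analysis, $x$ is moved to $0$. With three parameters the axes are also rotated so that $r^{(1,1)}(0)=0$. Put

$$a_1=\tfrac\mu2\,r^{(2,0)}(0),\qquad a_2=\tfrac\mu2\,r^{(0,2)}(0).$$

After exchanging the axes and changing the sign of $r$ if necessary, $a_1\ge|a_2|$. The point is *elliptic* if $a_2>0$, a *saddle point* if $a_2<0$, and *parabolic* if $a_1>a_2=0$. With two parameters these terms therefore refer to the diagonal of the Hessian.

**Definition 2.1** *Fix $L,\kappa>0$. A pair $(r,x)$ with $x\in G$ is regular if $\|r\|_{C^s}\le L$, $a_1\ge\kappa$, and one of the following holds:*

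- *(I) $|a_2|\ge\delta^\theta$;*
- *(II) $s\ge4$, $|a_2|<\delta$, and $r^{(0,4)}(0,t)\ge\kappa$ for $|t|\le\delta$;*
- *(III) $s\ge4$, $-\delta<a_2\le0$, and $r^{(0,4)}(0,t)\le-\kappa$ for $|t|\le\delta$.*

The pair may vary with $n$. The constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $s,L,\kappa,K,G$, the model assumptions and, where one occurs, a moment order. A term $o(1)$ tends to zero uniformly as $n\to\infty$ and $\delta_0\to0$. **All statements are for sufficiently small $\delta_0$ and sufficiently large $n$**, with thresholds depending on the same quantities.

The squared semi-axes of the optimal ellipse will turn out to have the following orders $u$ and $v$. Let $\gamma(t)=|a_2|t+t^2$, define $v_0>0$ by $n^2\gamma(v_0)^5v_0=1$, and put

$$v=\begin{cases}\max\{v_0,\min(-a_2,\delta^2)\}&\text{in (I), (II)},\\ \delta^2&\text{in (III)},\end{cases}\qquad u=\gamma(v),\quad N=n\sqrt{uv},\quad \tau=\frac1{Nu^2}.$$

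Since $t^2\le\gamma(t)\lesssim t$ on $[0,1]$ and $\gamma(t)/t$ increases,

$$n^{-1/3}\lesssim v_0\le n^{-2/11}=o(\delta^2),\qquad v_0\le v\le\delta^2,\qquad v^2\le u\lesssim v,\qquad \tau\le(v_0/v)^3. \tag{1}$$

Moreover $u\ge\gamma(v_0)=n^{-2/5}v_0^{-1/5}\ge n^{-4/11}$, and $\gamma(v_0)\ge|a_2|v_0$ gives $u\ge n^{-1/3}|a_2|^{1/6}$. The first bound is used for $s\ge4$ and the second for $s<4$. This yields

$$u\ge n^{-1/3-\theta/33},\qquad N\gtrsim n^{2/3},\qquad\text{whereas}\quad g^s\le n^{-1/3-\theta/15}. \tag{2}$$

### 2.2 Bias and Variance of the Kernel Estimator

The true and the estimated criterion are treated at the same time. A *small perturbation* $(q,e)$ consists of a function $q$ and numbers $e_k$ with

$$\sup_{G'}|q|\le n^{-1/3-\theta/20},\qquad \max_{x_k\in G'}|e_k|\le1/\log n .$$

Its criterion is $R_{q,e}=\beta_q^2+V_e$, where

$$\beta_q(\Sigma)=\sum_kw_k(\Sigma)(r+q)(x_k)-(r+q)(0),\qquad V_e(\Sigma)=\sum_kw_k(\Sigma)^2(\sigma^2(x_k)+e_k).$$

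In particular, $R_{0,0}$ is the mean squared error. For any function $h$, let $h^\flat$ be the step function equal to $h(x_k)$ on $A_k$.

**Lemma 2.2** *Let $\|r\|_{C^s}\le L$, let $(q,e)$ be small and let $\Sigma$ be admissible.*

*a) At every point of $G$, $V_e(\Sigma)\asymp1/(n\det B)$. If $b_1,b_2\ge n^{-2/5}$, then*

$$V_e(\Sigma)=(1+o(1))\frac{M\sigma^2(0)}{nf(0)\det B}.$$

*b) At every point of $G$,*

$$\beta_0(\Sigma)=a_1\Sigma_{11}+a_2\Sigma_{22}+O\big((\operatorname{tr}\Sigma)^{1+\theta}+n^{-1/2}\big).$$

*c) For a regular pair,*

$$\beta_q(\Sigma)=a_1\Sigma_{11}+\Phi(\Sigma_{22})+\int K_\Sigma h,$$

*where $h$ does not depend on $\Sigma$ and $|h(y)|\le o(1)(y_1^2+\gamma(y_2^2)+u)$ for $|y|\le\delta$. Here $\Phi(0)=0$ and $\Phi'(0)=a_2$. On $[0,\delta^2]$ one has $\Phi''=0$ in (I), $\Phi''\asymp1$ in (II) and $-\Phi''\asymp1$ in (III).*

**Proof:** a) The weights are nonnegative, sum to one and are $O(1/(n\det B))$. The cells meeting the support of $K_\Sigma$ lie in a fixed multiple of this ellipse, so only $O(n\det B)$ weights are nonzero. This proves the first claim. Under the additional condition,

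$$w_k=|A_k|\big(K_\Sigma(y)+o(1)/\det B\big)\qquad\text{for }y\in A_k.$$

Multiply by $(\sigma^2(x_k)+e_k)K_\Sigma(y)$, integrate over $A_k$ and sum over $k$.

b) One has $\beta_0=\int K_\Sigma r^\flat-r(0)$ and $|r^\flat-r|\lesssim n^{-1/2}$. Odd functions integrate to zero against $K_\Sigma$. So does $r^{(1,1)}(0)y_1y_2$, in both parametrizations. The Taylor remainder is $O(|y|^{2+2\theta})$.

c) By (2), the terms $r^\flat-r$ and $q^\flat-q(0)$ are $o(u)$. In case (I) take $\Phi(t)=a_2t$ and use

$$|y|^{2+2\theta}\le\delta^\theta(y_1^2+|a_2|y_2^2).$$

In the other cases, expand $r^{(1,0)}$ to second order and integrate in $y_1$. Up to terms which integrate to zero against $K_\Sigma$,

$$r(y)=r(0,y_2)+\tfrac12r^{(2,0)}(0)y_1^2+O(|y_1||y|^3).$$

The remainder is $O(\delta(y_1^2+y_2^4))$. Define

$$\rho(t)=\bar\rho(t^2)=\tfrac12\big(r(0,t)+r(0,-t)\big)-r(0).$$

By rotation invariance, $r(0,y_2)-r(0)$ contributes $\Phi(\Sigma_{22})$, where $\Phi(t)=\int K(z)\bar\rho(tz_2^2)\,dz$. Now $\bar\rho'(0)=\rho''(0)/2$ and

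$$\bar\rho''(t^2)=\frac1{4t^3}\int_0^tw\,\rho'''(w)\,dw .$$

Since $\rho'''(0)=0$, this lies between the extreme values of $\rho''''/12$ on $[0,t]$. ■

Next the criterion is rescaled. Put

$$\Lambda=\operatorname{diag}(\sqrt u,\sqrt v),\qquad \Sigma=\Lambda S\Lambda,\qquad F(S)=\beta_q(\Sigma)/u,\qquad W(S)=NV_e(\Sigma).$$

Then $R_{q,e}=u^2(F^2+\tau W)$. For a constant $C_1\ge2$ let

$$\mathcal S=\{S:\ C_1^{-1}I\preceq S\preceq C_1I,\ \ uS_{11}+vS_{22}\le\delta^2\},$$

with $S$ diagonal in the two-parameter case. This set is convex, and its elements give admissible matrices. The symbol $\nabla$ denotes the gradient in $S$. The $C^{1,1}$ norm bounds a function, its gradient and the Lipschitz constant of its gradient.

**Lemma 2.3** *For a regular pair, a small perturbation and fixed $C_1$,*

$$F=a_1S_{11}+\phi(S_{22})+o(1),\qquad W=W_0+o(1)\qquad\text{in }C^{1,1}(\mathcal S),$$

*where $\phi(t)=\Phi(vt)/u$ and $W_0(S)=M\sigma^2(0)f(0)^{-1}(\det S)^{-1/2}$. Further, $|\phi|+|\phi'|\lesssim1$ and $|\phi''|\lesssim v^2/u\le1$.*

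**Proof:** The bounds for $\phi$ follow from those for $\Phi$. Substitute $y=\Lambda z$, so that $K_\Sigma(y)\,dy=K_S(z)\,dz$.

The function $K_S(z)$ is Lipschitz in $(S,z)$. Its gradient $\nabla K_S$ is bounded, vanishes outside the ellipse $z^tS^{-1}z\le1$, and is Lipschitz in $(S,z)$ inside it. The ellipses belonging to $S$ and $S'$ differ by a set of area $O(|S-S'|)$. Therefore

$$\|K_S-K_{S'}\|_{L^\infty}+\|\nabla K_S-\nabla K_{S'}\|_{L^1}\lesssim|S-S'| . \tag{3}$$

On these ellipses $h(\Lambda z)/u=o(1)$, which proves the assertion for $F$.

Let $\Pi$ be the operator which averages over the rescaled cells $\Lambda^{-1}A_k$. Let $\omega$ equal $n|A_k|(\sigma^2(x_k)+e_k)$ on the $k$-th of them, and put $\omega_0=\sigma^2(0)/f(0)$. Then

$$W-W_0=\langle TK_S,K_S\rangle,\qquad T=\omega\Pi-\omega_0,$$

and $T$ is symmetric. The rescaled cells have diameter $O((nu)^{-1/2})=o(1)$, and $\omega=\omega_0+o(1)$ on the relevant cells. Hence $\|TK_S\|_{L^\infty}=o(1)$ and $\|T\nabla K_S\|_{L^1}=o(1)$.

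It follows that $W-W_0$ and its gradient $2\langle TK_S,\nabla K_S\rangle$ are $o(1)$. The increment of this gradient is

$$2\langle TK_{S'},\nabla K_{S'}-\nabla K_S\rangle+2\langle K_{S'}-K_S,T\nabla K_S\rangle,$$

which is $o(1)|S-S'|$ by (3). ■

### 2.3 Optimal Bandwidth Parameters

**Proposition 2.4** *There is a constant $C_1$ such that, for every regular pair and every small perturbation, each admissible minimizer of $R_{q,e}$ satisfies*

$$2C_1^{-1}I\preceq S\preceq\tfrac12C_1I .$$

*In particular its semi-axes satisfy $b_-^2\asymp u$ and $b_+^2\asymp v$. The minimum is of order $1/N$.*

**Proof:** First an admissible matrix with $R_{q,e}\lesssim1/N$ is found. If $v=v_0$, then $u^2=1/N$ and $\operatorname{diag}(u,v)$ will do.

If $v>v_0$, then either (III) holds or $v\le-a_2$. By Lemma 2.2c, for all sufficiently small constants $\zeta>0$,

$$c\zeta^2u\le-\Phi(\zeta v)\le C\zeta u .$$

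Put $t_0=-\Phi(\zeta v)/a_1$, and fix $\zeta$ so small that $\operatorname{diag}(t,\zeta v)$ is admissible for $t_0/2\le t\le2t_0$. On this segment $\beta_q=a_1(t-t_0)+o(u)$, so $\beta_q$ has a zero there. At the zero, $R_{q,e}=V_e\lesssim1/N$.

Every minimizer therefore has $\det S\gtrsim1$ and $|\beta_q|\lesssim N^{-1/2}\le u$. Since $y_i^2\le\Sigma_{ii}$ on the support of $K_\Sigma$, Lemma 2.2c gives

$$\tfrac12a_1\Sigma_{11}+\Phi(\Sigma_{22})\le Cu+o(1)\gamma(\Sigma_{22}). \tag{4}$$

If $v=\delta^2$, then $\Sigma_{22}\le v$. If $v<\delta^2$, then either (I) holds with $a_2>0$, or (II) holds with $-a_2\le v$. In both situations $\Phi(t)\gtrsim\gamma(t)$ for $Cv\le t\le\delta^2$. As $\gamma(t)\ge ut/v$ for $t\ge v$, (4) implies $\Sigma_{22}\lesssim v$.

A second use of (4) gives $\Sigma_{11}\lesssim u$. Thus the trace of $S$ is bounded above and its determinant is bounded below. The lower bound for the minimum follows from Lemma 2.2a. ■

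From now on $C_1$ is this constant. The factor $\tau$ may be as small as $1/n$, so the criterion $F^2+\tau W$ can be very badly conditioned. The next result gives a stability bound which does not involve $1/\tau$. It uses the Lagrangian technique of perturbation analysis (see Bonnans and Shapiro (2000)).

**Proposition 2.5** *For a regular pair, every small perturbation has a unique admissible minimizer. Let $(F,W)$ and $(\hat F,\hat W)$ belong to two small perturbations, with minimizers $S$ and $\hat S$. Put $\Delta=\hat F-F$ and $\Gamma=\hat W-W$. Then*

$$|\hat S-S|\lesssim\eta:=|\Delta(S)|+|\nabla\Delta(S)|+|\nabla\Gamma(S)| .$$

**Proof:** Let $S$ and $\hat S$ be any minimizers, and put $E=\hat S-S$. Uniqueness will follow by taking the two perturbations equal.

*A free direction.* If $C_1(u+v)<\delta^2$, the situation is called *free*, and $J=\operatorname{diag}(1,0)$. Otherwise it is called *capped*, and $J=\operatorname{diag}(1,-u/v)$. In the capped situation $v\gtrsim\delta^2$, so (1) and the definition of $v$ give $a_2\le0$ and $\tau=o(1)$.

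By Proposition 2.4, a minimizer can be moved a little in both directions $\pm J$ without leaving $\mathcal S$. The derivative $\partial_JF$ equals $a_1+o(1)$ in the free situation and $a_1-\Phi'(vS_{22})+o(1)$ in the capped one. Since $\Phi'\le a_2+C\delta^2$, it follows that $\partial_JF\asymp1$ on $\mathcal S$.

*The multiplier.* Put $\lambda=2F(S)/\tau$. The first order conditions give

$$\langle\lambda\nabla F(S)+\nabla W(S),S'-S\rangle\ge0\quad(S'\in\mathcal S),\qquad \lambda=-\frac{\partial_JW(S)}{\partial_JF(S)} . \tag{5}$$

Because $\nabla W_0=-\frac12W_0S^{-1}$, one has $-\partial_JW\ge c$ in the free situation and $-\partial_JW\ge c-Cu/v$ in the capped one. Hence

$$|\lambda|\lesssim1,\qquad\lambda\ge-Cu/v,$$

and $\lambda>0$ in the free situation.

In case (III), $u/v\le2\delta$, so again $\lambda>0$. There also $\phi'\le0$, so the derivative of $\lambda F+W$ in $S_{22}$ is negative. By (5),

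$$uS_{11}+vS_{22}=\delta^2\qquad\text{in case (III).} \tag{6}$$

All of this applies equally to $\hat S$ and $\hat\lambda=2\hat F(\hat S)/\tau$. The formula for the multiplier in (5) and Lemma 2.3 show that

$$|\hat\lambda-\lambda|\lesssim|E|+\eta . \tag{7}$$

*Convexity.* Let $\ell\in\{\lambda,\hat\lambda\}$. On the segment from $S$ to $\hat S$,

$$\ell\,\phi''E_{22}^2\ge-o(1)|E|^2 .$$

In (I) this is trivial. In (II) it follows from $\ell\ge-Cu/v$ and $0\le\phi''\lesssim v^2/u$. In (III), equation (6) gives $|E_{22}|\le2\delta|E_{11}|$.

At any $S'\in\mathcal S$, the second derivative of $W_0$ in the direction $E$ is at least $\frac12W_0\operatorname{tr}\big((S'^{-1}E)^2\big)\gtrsim|E|^2$. By Lemma 2.3, the function

$$t\mapsto(\ell\hat F+\hat W)(S+tE)-ct^2|E|^2$$

is therefore convex on $[0,1]$.

*Conclusion.* Convexity and the inequality in (5), applied at $S$ and at $\hat S$, give

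$$(\lambda\hat F+\hat W)(\hat S)-(\lambda\hat F+\hat W)(S)\ge c|E|^2-C\eta|E|,$$

$$(\hat\lambda\hat F+\hat W)(S)-(\hat\lambda\hat F+\hat W)(\hat S)\ge c|E|^2 .$$

Add these and insert $\hat F(\hat S)-\hat F(S)=\frac\tau2(\hat\lambda-\lambda)-\Delta(S)$. The result is

$$2c|E|^2+\tfrac\tau2(\hat\lambda-\lambda)^2\le C\eta|E|+(\hat\lambda-\lambda)\Delta(S).$$

By (7), $|E|^2\lesssim\eta(|E|+\eta)$, and so $|E|\lesssim\eta$. ■

If $B^2=\Lambda S\Lambda$ with $S\in\mathcal S$, and $\tilde B^2=\Lambda\tilde S\Lambda$ is arbitrary, then

$$d(\tilde B,B)=\|S^{-1/2}(\tilde S-S)S^{-1/2}\|\asymp|\tilde S-S| . \tag{8}$$

## 3 Local Bandwidth Selection by Double Smoothing

The algorithm is the same for two and for three parameters. It works in the original coordinates, and its tuning parameters are $s$ and $\delta$. It does not need to know the type of the point. Let $\chi$ be a smooth function supported in $[-1,1]^2$ whose integer translates sum to one.

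**Step 1** For each $j\in\mathbb Z^2$ such that the square $gj+[-g,g]^2$ lies in $A$, fit a polynomial $\pi_j$ of degree $\lceil s\rceil-1$ by least squares to the data in that square. Put

$$\tilde r(y)=\sum_j\chi(y/g-j)\,\pi_j(y).$$

**Step 2** Divide the plane into square blocks of side $g^s$. For $x_k\in G'$, let $\hat\sigma_k^2$ be the average of $(Z_l-\tilde r(x_l))^2$ over the design points in the block of $x_k$.

**Step 3** Let $\hat B=\hat B(x)$ be an admissible minimizer of

$$\Big(\sum_kw_k(B^2)\tilde r(x_k)-\tilde r(x)\Big)^2+\sum_kw_k(B^2)^2\hat\sigma_k^2 ,$$

with ties broken lexicographically.

Step 3 uses the exact weights, so no truncated expansion of the bias enters the selector.

## 4 Asymptotic Properties of the Selected Bandwidths

### 4.1 Rate of Convergence

For a regular pair define

$$\psi=g^{s-2}\,\frac{\min(g^2,v)}u\asymp g^{s-2}\,\frac{\min(g,b_+)^2}{b_-^2}.$$

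By (1) and (2), $g^s\lesssim\psi\le g^s/u\to0$. Upper and lower bounds are both stated over the neighbourhood

$$U(r)=\{r+q:\ \|q\|_{C^s}\le1,\ \sup|q|\le g^s\}.$$

**Theorem 4.1** *Under the assumptions of Section 2.1, let $(r,x)$ be regular. Then, with two or with three parameters, $B_{MSE}(r')$ is unique for every $r'\in U(r)$, and for all $t>0$*

$$\sup_{r'\in U(r)}\mathbb P_{r'}\Big(d\big(\hat B,B_{MSE}(r')\big)>t\psi\Big)\le\frac Ct+\frac Cn .$$

The proof needs bounds for the pilot estimators. Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $p\ge2$ and independent centred $\xi_k$ with bounded $\|\xi_k\|_p$, the inequality of Whittle (1960) states that

$$\Big\|\sum_kd_k\xi_k\Big\|_p\lesssim\Big(\sum_kd_k^2\Big)^{1/2}. \tag{9}$$

**Lemma 4.2** *Let $\|r\|_{C^s}\le L$ and let the data come from $r'\in U(r)$. Put $\tilde q=\tilde r-r'$ and $e_k=\hat\sigma_k^2-\sigma^2(x_k)$. For every $p\ge2$ the following hold.*

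*a) $\|\partial^\nu\tilde q(y)\|_p\lesssim g^{s-|\nu|}$ for $|\nu|\le2$ and $y$ in a neighbourhood of $G'$.*

*b) $\|e_k-\bar\xi_k\|_p\lesssim g^s$, where $\bar\xi_k$ is the average of $\xi_l=\epsilon_l^2-\sigma^2(x_l)$ over the block of $x_k$.*

*c) The event $\Omega$ that $(\tilde r-r,e)$ is a small perturbation has probability $1-O(n^{-p})$.*

**Proof:** a) Use the monomials in $(y-gj)/g$ as a basis. Their Gram matrix, divided by $ng^2$, is a Riemann sum and is uniformly positive definite. Let $\pi_j^0$ be the Taylor polynomial of $r'$ at $gj$, of degree $\lceil s\rceil-1$. Each coefficient of $\pi_j-\pi_j^0$ is a linear combination of $O(ng^2)$ terms $\epsilon_k+O(g^s)$, with weights $O(1/(ng^2))$. By (9) its $L^p$ norm is $O(g^s+(ng^2)^{-1/2})=O(g^s)$.

Consequently the supremum of $|\partial^\nu(\pi_j-r')|$ over the $j$-th square has $L^p$ norm $O(g^{s-|\nu|})$. The product rule, applied to $\tilde q=\sum_j\chi(\cdot/g-j)(\pi_j-r')$, gives a).

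b) This follows from a), Hölder's inequality and the Lipschitz continuity of $\sigma^2$.

c) Each block contains a number of design points of order $ng^{2s}=g^{-2}$. Hence $\|\bar\xi_k\|_p\lesssim g$. Apply Markov's inequality with a high moment to each of the $O(n)$ squares and blocks. With the stated probability, $\sup_{G'}|\tilde q|\le g^sn^{\theta/100}$ and $\max|e_k|\le1/\log n$. Now use (2). ■

**Proof of Theorem 4.1:** The perturbation $(r'-r,0)$ is small, so its minimizer $S$ is unique. This minimizer is not random. On $\Omega$, Proposition 2.5 applies with $(\tilde r-r,e)$ as the second perturbation. By (8) and Markov's inequality it suffices to prove $\mathbb E\eta\lesssim\psi$.

Since $K_S$ is even, $u\Delta(S)=\int K_S(z)h(\Lambda z)\,dz$ with

$$h(y)=\tilde q^\flat(y)-\tilde q(y)+\tfrac12\big(\tilde q(y)+\tilde q(-y)\big)-\tilde q(0).$$

The same formula with $\nabla K_S$ gives $u\nabla\Delta(S)$. Lemma 4.2a and Taylor's formula with integral remainder yield

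$$\mathbb E|h(y)|\lesssim g^{s-1}n^{-1/2}+g^{s-2}\min(g^2,|y|^2).$$

On the range of integration $|y|^2\lesssim v$. By (1),

$$g^{s-1}n^{-1/2}=o(u\psi). \tag{10}$$

Hence $\mathbb E(|\Delta(S)|+|\nabla\Delta(S)|)\lesssim\psi$.

Next, $\nabla\Gamma(S)=\sum_kd_ke_k$ with $d_k=2Nw_k\nabla w_k$. There are $O(N)$ nonzero coefficients, each of size $O(1/N)$. Block averaging is an orthogonal projection, so $\sum d_k\bar\xi_k=\sum\bar d_k\xi_k$ with $\sum|\bar d_k|^2\lesssim1/N$. By Lemma 4.2b,

$$\mathbb E|\nabla\Gamma(S)|\lesssim g^s+N^{-1/2}.$$

It remains to check $N^{-1/2}\lesssim\psi$. If $v\le g^2$, then $\psi\gtrsim g^{s-2}\ge n^{-1/3}\gtrsim N^{-1/2}$, because $s\le8$. If $v>g^2$, then $uN^{-1/2}\lesssim n^{-1/2}\le g^s=u\psi$. ■

The restriction $s\le8$ enters only in this last step. If $\sigma^2$ is known and used in Step 3, then $\Gamma=0$ and every $s>2$ is allowed.

### 4.2 Lower Bounds

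The rate $\psi$ is optimal at each regular pair. The proof uses Le Cam's two-point method (see Tsybakov (2009)).

**Theorem 4.3** *Under the assumptions of Theorem 4.1, let the errors be Gaussian. Then every estimator $\tilde B$, even one which uses $r$ and $\sigma^2$, satisfies*

$$\sup_{r'\in U(r)}\mathbb P_{r'}\Big(d\big(\tilde B,B_{MSE}(r')\big)\ge c\psi\Big)\ge\frac14 .$$

**Proof:** Let $Q(t)=-\exp(-1/(1-t))$ for $0\le t<1$ and $Q(t)=0$ for $t\ge1$. This function is smooth and nondecreasing, and $Q(t)-Q(0)\asymp\min(t,1)$. Put

$$q(y)=\zeta g^sQ(|y|^2/g^2).$$

For a small constant $\zeta>0$, $r+q\in U(r)$. The Kullback-Leibler divergence between the models $r$ and $r+q$ is at most $C\zeta^2ng^{2s+2}\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$. In view of (8), it suffices to show that their minimizers satisfy $|\hat S-S|\gtrsim\psi$.

Use the notation of Proposition 2.5, now with $\hat W=W$. The function $\partial_J(\hat F^2+\tau W)$ has a bounded Lipschitz constant on $\mathcal S$ and vanishes at $\hat S$. Also $\partial_J(F^2+\tau W)$ vanishes at $S$. Subtraction at $S$ gives

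$$|\hat S-S|\gtrsim\big|2\Delta(S)\,\partial_J\hat F(S)+\tau\lambda\,\partial_J\Delta(S)\big| . \tag{11}$$

Since $|q^\flat-q|\lesssim g^{s-1}n^{-1/2}$, equation (10) shows that $\Delta$ and its gradient differ by $o(\psi)$ from those of

$$\Delta^0(S)=\frac1u\int K_\Sigma\,(q-q(0))=\frac{\zeta g^s}u\int K(z)\big[Q(z^t\Sigma z/g^2)-Q(0)\big]\,dz .$$

The first expression gives $|\nabla\Delta^0|\lesssim\psi$. The second gives $\Delta^0\gtrsim\psi$, because the largest eigenvalue of $\Sigma$ is of order $v$. It also shows that $\Delta^0$ is nondecreasing in $S_{11}$.

The first term in (11) is thus at least $c\psi$. In the free situation $\lambda>0$ and $J=\operatorname{diag}(1,0)$, so the second term is at least $-o(\psi)$. In the capped situation it is $o(\psi)$, because $\tau=o(1)$. ■

Case (III) excludes small positive values of $a_2$. This restriction cannot be dropped, because the optimal ellipse jumps in that range.

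**Proposition 4.4** *Let the errors be Gaussian, let $\delta$ be fixed and sufficiently small, and put $\mu_4=\int z_2^4K$. On a fixed neighbourhood of $x=0$ let*

$$r_t(y)=(y_1^2+ty_2^2)/\mu-y_2^4/\mu_4,\qquad0\le t\le1,$$

*extended by a fixed smooth cutoff. For large $n$, any choice of minimizers and any estimator $\tilde B$,*

$$\sup_t\mathbb P_{r_t}\Big(d\big(\tilde B,B_{MSE}(r_t)\big)>\tfrac13\Big)\ge\tfrac12 .$$

**Proof:** Here $\beta_0=\Sigma_{11}+t\Sigma_{22}-\Sigma_{22}^2+O(n^{-1/2})$. Comparison with $n^{-1/3}I$ shows that a minimizer has $|\beta_0|\lesssim n^{-1/3}$ and $\det B\gtrsim n^{-1/3}$.

Suppose that its trace $\operatorname{tr}\Sigma$ lies in $[\delta^2/4,\delta^2/2]$. Then $\Sigma_{11}\le\delta^4$ and $\Sigma_{22}\ge\delta^2/5$. Put $m=\frac32\Sigma_{22}$. One has

$$m^2-tm=\tfrac32\Sigma_{11}+\tfrac34\Sigma_{22}^2+O(n^{-1/3}).$$

By the intermediate value theorem, the bias vanishes at an admissible matrix $\Sigma'=\operatorname{diag}(m^2-tm+O(n^{-1/2}),m)$. It satisfies $\det\Sigma'\ge\frac94\det\Sigma$, so by Lemma 2.2a it has smaller variance. This contradicts minimality.

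The trace of the minimizer is $\delta^2$ for $t=0$, by (6), and $O(n^{-1/3})$ for $t=1$. So there are arbitrarily close parameters whose minimizers have traces below $\delta^2/4$ and above $\delta^2/2$. No matrix has relative error at most $\frac13$ with respect to both. Their total variation distance is arbitrarily small, and the claim follows. ■

### 4.3 The Rates at the Different Types of Points

Let $s=4$, and fix $r$ and $x$. The pair is regular, for suitable $L,\kappa$ and all sufficiently small $\delta$, unless $a_1=0$ or $a_2=r^{(0,4)}(0)=0$. A cap such as $\delta=1/\log n$ therefore covers every other point for large $n$. Theorems 4.1 and 4.3 give the following orders.

| Point | $b_-$ | $b_+$ | Optimal relative error |
|---|---|---|---|
| elliptic | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-1/5}$ |
| saddle | $\delta$ | $\delta$ | $n^{-2/5}\delta^{-2}$ |
| parabolic, $r^{(0,4)}(0)>0$ | $n^{-2/11}$ | $n^{-1/11}$ | $n^{-2/55}$ |
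| parabolic, $r^{(0,4)}(0)<0$ | $\delta^2$ | $\delta$ | $n^{-2/5}\delta^{-4}$ |

Since the theorems are uniform, they also describe the passage across a parabolic curve. If $a_1\ge\kappa$ and $r^{(0,4)}(0,t)\ge\kappa$ for $|t|\le\delta$, then every value of $a_2$ is covered, and

$$\psi\asymp\begin{cases}n^{-1/5}a_2^{-1},&a_2\ge n^{-4/25},\\ n^{-1/15}a_2^{-1/6},&n^{-2/11}\le a_2\le n^{-4/25},\\ n^{-2/55},&|a_2|\le n^{-2/11},\\ n^{-2/5}\big(|a_2|\min(|a_2|,\delta^2)\big)^{-1},&a_2\le-n^{-2/11}.\end{cases}$$

The first two lines use $v\asymp n^{-1/3}a_2^{-5/6}$ and $u\asymp a_2v$.

### 4.4 Risk of the Resulting Image Estimator

The last result concerns $\hat r(x;\hat B(x))$, where the same data are used for selection and for smoothing. Let $H$ be the Hessian of $r$.

**Theorem 4.5** *Assume the model and kernel of Section 2.1, with $\|r\|_{C^s}<\infty$.*

*a) At a fixed saddle point $x\in G$, and with a fixed, sufficiently small cap,*

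$$\hat r(x;\hat B)-r(x)=O_P(n^{-s/(2s+2)}).$$

*b) Let $\delta=n^{-\vartheta}$ with $0<\vartheta\le1/12$. With three parameters, and without any condition on $H$,*

$$n^{2/3}\int_G\mathbb E\big(\hat r(x;\hat B(x))-r(x)\big)^2dx\ \longrightarrow\ 3\Big(\frac{\mu M}2\Big)^{2/3}\int_G\Big(\frac{\sigma^2}f\Big)^{2/3}(\det H)_+^{1/3}\,dx .$$

*With two parameters the same holds with $r^{(2,0)}r^{(0,2)}$ in place of $\det H$.*

The rate in a) is the optimal pointwise rate of Stone (1980), although the kernel has order two. The limit in b) is the regression form of the constant which Terrell and Scott (1992) derived for ideal bandwidths.

**Proof:** Write the error as $\beta_0(\hat\Sigma)+X(\hat\Sigma)$, where $\hat\Sigma=\hat B^2$ and $X(\Sigma)=\sum_kw_k(\Sigma)\epsilon_k$. It is always bounded by $C+\max_k|\epsilon_k|$. By Lemma 4.2c the complement of $\Omega$ is therefore negligible in all moments.

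On a set $\{C^{-1}I\preceq S\preceq CI\}$, inequality (9) gives

$$\|X(\Lambda S\Lambda)\|_8\lesssim N^{-1/2},\qquad\|X(\Lambda S\Lambda)-X(\Lambda S'\Lambda)\|_8\lesssim N^{-1/2}|S-S'| .$$

The parameter has dimension at most three, so Kolmogorov's continuity criterion yields

$$\big\|\,\|S\mapsto X(\Lambda S\Lambda)\|_{C^{1/2}}\big\|_8\lesssim N^{-1/2}. \tag{12}$$

This holds for every admissible diagonal bandwidth matrix $\Lambda$, with $N=n\det\Lambda$.

a) By Proposition 2.4, Lemma 2.3 and Theorem 4.1, $\beta_0(\hat\Sigma)=O_P(N^{-1/2}+u\psi)$. By (12), $X(\hat\Sigma)=O_P(N^{-1/2})$. Here $N\asymp n$ and $u\psi\le g^s$.

b) On $\Omega$, the definition of a small perturbation implies, for all $x\in G$,

$$R_{0,0}(\hat\Sigma)\lesssim\min R_{0,0}+n^{-2/3-\theta/10}. \tag{13}$$

*Points with $a_2<\delta^\theta$.* Put $\alpha=\vartheta\theta/3$ and, with $0/0=0$, consider

$$\Sigma=n^{-1/3}\operatorname{diag}\big(n^{-\alpha}+n^{2\alpha}(-a_2)_+/a_1,\ n^{2\alpha}\big).$$

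This matrix is admissible. By Lemma 2.2a and b, its bias is $O(n^{-1/3-\alpha})$ and its variance is $O(n^{-2/3-\alpha/2})$. So (13) gives $R_{0,0}(\hat\Sigma)\lesssim n^{-2/3-\alpha/2}$.

On the admissible set, $V_0\gtrsim1/n$, and the weights are Lipschitz in $\Sigma$ with a constant bounded by a power of $n$. A net of polynomial size and (9) with large $p$ thus give

$$\mathbb E\sup_\Sigma X(\Sigma)^2/V_0(\Sigma)=O(n^{\alpha/4}).$$

Hence the risk is $O(n^{-2/3-\alpha/4})$, uniformly over these points.

*Points with $a_2\ge\delta^\theta$.* By Lemma 2.2b,

$$\beta_0(\Sigma)=(1+o(1))(a_1\Sigma_{11}+a_2\Sigma_{22})+O(n^{-1/2}). \tag{14}$$

Put $m=(a_1a_2)^{1/6}n^{-1/3}\ge n^{-1/3-\theta/36}$, and now take $\Lambda^2=m\operatorname{diag}(1/a_1,1/a_2)$. This matrix is admissible, and $n\det\Lambda=m^{-2}$. Comparison with it in (13) gives $R_{0,0}(\hat\Sigma)\lesssim m^2$.

By (14) and Lemma 2.2a, the matrix $\Lambda^{-1}\hat\Sigma\Lambda^{-1}$ has bounded trace and its determinant is bounded below. By (12), the error has $L^8$ norm $O(m)=O(n^{-1/3})$, uniformly over these points.

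*The limit.* The risk multiplied by $n^{2/3}$ is thus uniformly bounded on $G$, and it tends to zero wherever $a_2\le0$.

A fixed point with $a_2>0$ is regular for large $n$. Theorem 4.1, Lemma 2.3 and (12) give

$$\hat r(x;\hat B)-\hat r(x;B_{MSE})=o_P(n^{-1/3}).$$

The $L^8$ bounds show that this difference is also $o(n^{-1/3})$ in $L^2$. By Proposition 2.4, Lemma 2.2a and (14), the risk is therefore asymptotically equivalent to

$$\min_\Sigma\Big\{(a_1\Sigma_{11}+a_2\Sigma_{22})^2+\frac{M\sigma^2(x)}{nf(x)\sqrt{\det\Sigma}}\Big\}=3(a_1a_2)^{1/3}\Big(\frac{M\sigma^2(x)}{nf(x)}\Big)^{2/3}.$$

With three parameters $a_1a_2=\mu^2\det H/4$, and with two it is $\mu^2r^{(2,0)}r^{(0,2)}/4$. Dominated convergence completes the proof. ■
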